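\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\Px}{\mathbb{P}}
\newcommand{\Qx}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\AK}{\bm{(A_K)}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\title{Exact and Approximate Nash Equilibria for Optimal Relative\\ Investment with Contagious Jump Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

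\begin{document}
\maketitle

\begin{abstract}
This paper concerns the $n$-player portfolio game of Bo, Wang and Yu, in which agents with CRRA relative performance criteria hold stocks exposed to a common noise and to the jumps of a nonlinear Hawkes process. Relative risk aversions lie in $(0,1)$, the agents' types are arbitrary points of a compact set, and the jump rate function $f$ is Lipschitz, bounded and bounded away from zero. We prove that the game has exactly one Nash equilibrium among all admissible strategies when $n$ is large, and for every $n\ge2$ when $f$ has a limit at infinity. For types that concentrate at one point at rate $1/n$, the known result is an approximate equilibrium with error $O(n^{-1/4})$. We show that the error of those strategies is $O(n^{-1})$. For $f\in C^1$ we compute its leading constant, which is positive when competition and contagion are both active. Without any convergence of the types, we construct strategies with error $O(n^{-2})$, and with error $O(n^{-2k-2})$ for any given $k$ if $f$ is smooth with bounded derivatives. We also prove that the mean field game has a unique equilibrium for every compactly supported distribution of types.
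\end{abstract}

\section{Introduction}\label{sec:intro}

\noindent{\it The Model Setup.} We work in the market of \citet{BWY}. There are $n\ge2$ agents, a horizon $T>0$ and a bond with rate $r\ge0$. A filtered space $(\Omega,\F,\mathbb G,\Px)$ satisfying the usual conditions carries a $\mathbb G$-Brownian motion $(W^0,\dots,W^n)$ and counting processes $N^1,\dots,N^n$ without common jumps. The $\mathbb G$-intensity of $N^i$ is
\begin{equation}\label{eq:hawkes}
\Lambda^i_t=f(\lambda^i_{t-}),\qquad d\lambda^i_t=\alpha_i(\lambda^i_\infty-\lambda^i_t)\,dt+\beta_i\,d\bar N_t,\qquad \bar N:=\frac1n\sum_{j=1}^n\varsigma_jN^j .
\end{equation}
Put $M^i:=N^i-\int_0^\cdot\Lambda^i_s\,ds$, $B^i:=\sigma_iW^i+\sigma^0_iW^0$ and $\Sigma_i:=\sigma_i^2+(\sigma_i^0)^2$. Agent $i$ holds a fraction $\pi^i$ of her wealth in a stock of her own, so that
\begin{equation}\label{eq:wealth}
\frac{dX^i_t}{X^i_{t-}}=(r+b_i\pi^i_t)\,dt+\pi^i_t\,(dB^i_t-dM^i_t),\qquad X_0^i=x_i .
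\end{equation}
By a \emph{control interval} we mean a compact subinterval of $(-\infty,1)$. A strategy is \emph{admissible} if it is predictable and takes values in some control interval, which may depend on the strategy. Given a profile $\bpi=(\pi^1,\dots,\pi^n)$, agent $i$ receives
\begin{equation}\label{eq:J}
J_i(\bpi):=\frac1{\gamma_i}\Ex\big[(X^i_T)^{\gamma_i}\bar X_T^{-\theta_i\gamma_i}\big],\qquad \bar X_T:=\Big(\prod_{j=1}^nX^j_T\Big)^{1/n}.
\end{equation}
Her type is
\[
o^i:=(x_i,\lambda_0^i,\alpha_i,\lambda^i_\infty,\beta_i,\varsigma_i,b_i,\sigma_i,\sigma^0_i,\gamma_i,\theta_i)\in\mathcal O:=(0,\infty)^9\times(0,1)\times[0,1].
\]

\begin{definition}[Nash Gap]
The Nash gap of agent $i$ at an admissible profile $\bpi$ is
\[
\varepsilon_i(\bpi):=\sup_{\eta\ \mathrm{admissible}}J_i(\eta,\pi^{-i})-J_i(\bpi).
\]
The profile is an $\varepsilon$-Nash equilibrium if $\max_i\varepsilon_i(\bpi)\le\varepsilon$, and a Nash equilibrium if this holds with $\varepsilon=0$.
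\end{definition}

\noindent{\it Literature Review.}\quad Portfolio games with relative performance were studied through quadratic BSDEs by \citet{ET}, and \citet{FdR} showed that such games need not have an equilibrium. \citet{LZ} found constant equilibria under asset specialization, both for $n$ agents and in the mean field game (MFG), by solving a scalar equation for the average exposure to the common noise. \citet{FZ} treat Brownian MFGs with random coefficients, and \citet{Fu} studies uniqueness among bounded strategies in the model with consumption.

Several papers allow jumps. \citet{LHYZ} give sufficient conditions for a unique constant equilibrium of an $n$-player game with Poisson jumps. \citet{BS} prove existence when investors receive signals about jumps, and leave uniqueness and convergence open in their model. \citet{JLWZ} consider consumption and Poisson jumps and obtain an approximate equilibrium with vanishing error. The jump rates in these finite games are constant. \citet{BH} solve an MFG with random measures for exponential utility.

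The closest work is \citet{BWY}, which introduced \eqref{eq:hawkes}--\eqref{eq:J}. Its authors assume that the empirical law of the types tends to a Dirac mass at rate $1/n$. They find a deterministic mean field equilibrium (their Theorem~2.2) and derive from it a profile with Nash gap $O(n^{-1/4})$ (their Theorem~4.4). We know of no better rate for this model, and of no existence or uniqueness theorem for its $n$-player game.\\

\noindent{\it Our Contributions.}\quad We assume that the types lie in a compact set and that $f$ is Lipschitz, bounded and bounded away from zero; see $\AK$ below. No smallness is required of the competition weights, the contagion or the horizon.

First, we solve the $n$-player game exactly (Theorem~\ref{thm:NE}). It has a unique Nash equilibrium for all large $n$. The same holds for every $n\ge2$ if $f$ has a limit at infinity, which covers every monotone $f$. In both cases, each $\varepsilon$-Nash equilibrium with values in a given control interval lies within $L^1$ distance $C\sqrt\varepsilon$ of the exact one, with $C$ independent of $n$.

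Second, we find the true order of the error in \citet{BWY} and then improve on it (Theorem~\ref{thm:gap}). Under their hypothesis on the types, their profile has gap $O(n^{-1})$. For $f\in C^1$ we identify the leading constant, and Remark~\ref{rem:BWY} says when it is positive. This term comes from the fluctuation of the Hawkes intensities and vanishes for Poisson jumps. Imposing the consistency condition at the observed intensities lowers the gap to $O(n^{-2})$ for arbitrary types. If $f$ is smooth with bounded derivatives, $k$ corrections along an ordinary differential equation lower it to $O(n^{-2k-2})$.

Third, we prove existence and uniqueness for the MFG with any compactly supported type distribution (Theorem~\ref{thm:MFE}). Random types were left aside in Remark~2.4 and Section~5 of \citet{BWY}. Corollary~\ref{cor:conv} bounds the distance from $n$-player equilibria to this limit.

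Some of our tools are known. The power ansatz and the scalar consistency equation are those of \citet{LZ} and \citet{BWY}. Bounds of order $1/n$ on the influence of one player are familiar from \citet{CDLL}. Our induction for small $n$ resembles the recursion over default states in \citet{BC}, although here the number of jumps is unbounded. Lemma~\ref{lem:near} adapts the exponentially weighted BSDE estimates of \citet{EPQ}. Lemma~\ref{lem:fluct} is a second-moment version of the limit theorems of \citet{DFH}, \citet{Ch} and \citet{HS}; we prove it because we need it for heterogeneous agents and after a change of measure.

Section~\ref{sec:MFG} treats the MFG, Section~\ref{sec:NE} the exact equilibrium and Section~\ref{sec:ANE} the approximate equilibria. Section~\ref{sec:con} concludes. The lemmas are proved in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Mean Field Game Problem}\label{sec:MFG}

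The following assumption is in force in all statements.
\begin{itemize}
\item[] $\AK$: The types belong to a compact product of intervals $K\subset\mathcal O$ that does not depend on $n$. The function $f$ is Lipschitz, and $0<\underline f\le f\le\overline f<\infty$ on $[\underline\lambda,\infty)$, where $\underline\lambda:=\min_K(\lambda_0\wedge\lambda_\infty)$.
\end{itemize}
The intensity factors never fall below $\underline\lambda$. The lower bound on $f$ keeps optimal positions away from the excluded value $1$. It is also used in the proof of Lemma~4.1 of \citet{BWY}.

We write $o=(x,\lambda_0,\dots,\theta)$ for a point of $K$, regard its coordinates and $\Sigma=\sigma^2+(\sigma^0)^2$ as functions on $K$, and put $\mu(\varphi):=\int\varphi\,d\mu$. The constants $C$ and $n_0$ depend only on $(K,f,r,T)$ and on the constants and control intervals in the statement at hand. Unless we say otherwise, they do not depend on $n$, on the agent or on the types.

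Fix a probability measure $\nu$ on $K$. The limiting intensity of type $o$ is $\Lambda^\nu_t(o):=f(\lambda^\nu_t(o))$, where $\lambda^\nu$ solves the following Lipschitz equation in $C(K)$:
\begin{equation}\label{eq:limit}
\partial_t\lambda^\nu_t=\alpha(\lambda_\infty-\lambda^\nu_t)+\beta\,\nu\big(\varsigma f(\lambda^\nu_t)\big),\qquad\lambda^\nu_0=\lambda_0 .
\end{equation}
By variation of constants, $\underline\lambda\le\lambda^\nu_t\le C$ and $\lambda_t^\nu$ is $C$-Lipschitz on $K$.

The representative agent has a random type $\bm o$ with law $\nu$. Take Brownian motions $W,W^0$ and a unit Poisson process, independent of each other and of $\bm o$. Let $N$ be this Poisson process run with the clock $\int_0^t\Lambda^\nu_s(\bm o)\,ds$. The agent observes $(\bm o,W,W^0,N)$. Admissible strategies $\pi$ and their wealth processes $X^\pi$ are defined as in \eqref{eq:wealth}. Let $(\F^0_t)$ be the augmented filtration of $W^0$.

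\begin{definition}[Mean Field Equilibrium (MFE)]
An admissible $\pi$ is an MFE if it maximizes $\eta\mapsto\Ex[\gamma^{-1}(X^\eta_T)^\gamma m_T^{-\theta\gamma}]$ over all admissible $\eta$, where $m_t:=\exp\Ex[\log X^\pi_t|\F^0_t]$.
\end{definition}

We need three lemmas, all of which serve again in the $n$-player game. For $\tau\in[0,\frac12]$ and $p=\gamma(1-\theta\tau)$, set
\begin{equation}\label{eq:Phi}
\Phi_\tau(o,\ell,z,S,\pi):=b+\ell-\big[(1-p)\sigma^2+(1-\gamma)(\sigma^0)^2\big]\pi-\theta\gamma\sigma^0S-\ell e^z(1-\pi)^{p-1},
\end{equation}
and let $\Phi(o,\ell,S,\pi):=\Phi_0(o,\ell,0,S,\pi)$. As $\pi$ runs through $(-\infty,1)$, the function $\Phi_\tau$ decreases from $+\infty$ to $-\infty$ with slope at most $-1/C$. The zero $\phi(o,\ell,S)$ of $\Phi$ is therefore well defined and smooth.

\begin{lemma}\label{lem:static}
Let $(o,\ell,z)$ be a bounded measurable map from a probability space $(E,\mu)$ to $K\times[\underline f,\overline f]\times\R$. For bounded measurable $\pi:E\to(-\infty,1)$ put $F[\pi]:=\Phi_\tau(o,\ell,z,\mu(\sigma^0\pi),\pi)$.
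\begin{itemize}
\item[\rm(i)] Pointwise on $E$, and with $C$ independent of $\tau$ and $z$,
\[
|\pi-\pi'|\le C\,|F[\pi]-F[\pi']|+C\,\mu\big(|F[\pi]-F[\pi']|\big).
\]
\item[\rm(ii)] The equation $F[\pi]=0$ has a unique bounded solution. If $z\le c$, then $|\pi|+e^z(1-\pi)^{p-1}\le C$. If $|z|\le c$, then $\pi$ takes values in a control interval determined by $(K,f,c)$.
\end{itemize}
\end{lemma}

Call a positive process $w$ \emph{$c$-regular} if $dw_t=w_{t-}(a_t\,dt+dL_t)$ for a local martingale $L$, where
\[
w_0,\ 1+\Delta L\in[1/c,c],\qquad |a|\le c,\qquad d\langle L\rangle\le c\,dt .
\]

\begin{lemma}\label{lem:reg}
Convex combinations of $c$-regular processes are $c$-regular. If $w$ is $c$-regular and $q\in\R$, then $w^q$ is $C$-regular, $\Ex[\sup_tw_t^q]\le C$, and $\int w_-\,dL$ is a martingale.
\end{lemma}

The next lemma turns near-optimality into a bound on the first-order condition. It uses no martingale representation property.

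\begin{lemma}\label{lem:near}
On a filtered space satisfying the usual conditions, let $B$ be a continuous martingale with $d\langle B\rangle\le c\,dt$, and let $M$ be a compensated counting process with intensity at most $c$. Let $z$ be predictable with $|z|\le c$, and let $p\in(0,1)$ be known at time $0$. Let $\pi$ be predictable with values in a control interval $I$, which lies in the interior of a control interval $I'$. Suppose that each predictable $I'$-valued $\eta$ determines a $c$-regular process $V^\eta$ with $V_0^\eta=V_0^\pi$ and
\[
\frac{dV^\eta_t}{V^\eta_{t-}}=h_t(\eta_t)\,dt+dL^\eta_t,\qquad dL^\eta-dL^\pi=p(\eta-\pi)\,dB+e^z\big[(1-\eta)^p-(1-\pi)^p\big]dM,
\]
where $h$ is a predictable field with $|h|,|h'|,|h''|\le c$ on $I'$. Suppose also that $\Ex[V^\eta_T]\le\Ex[V^\pi_T]+\varepsilon$ for all such $\eta$.

Then there is a $c$-regular process $V^\circ$ such that, for every $c'$-regular $w\le V^\circ$ and every $\omega\ge C$,
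\begin{equation}\label{eq:near}
\Ex\int_0^Te^{\omega t}w_t\,|h'_t(\pi_t)|^2dt\le Ce^{\omega T}\varepsilon+\frac C\omega\,\Ex\int_0^Te^{\omega t}w_t\,|h_t(\pi_t)|^2dt .
\end{equation}
Here $C$ depends only on $(c,c',I,I',T)$. If $\varepsilon=0$, then \eqref{eq:near} also holds for $w\equiv1$.
\end{lemma}

By Lemma~\ref{lem:static} with $(E,\mu)=(K,\nu)$ and $\tau=z=0$, the equations
\begin{equation}\label{eq:MFE}
\pi^*_t(o)=\phi\big(o,\Lambda^\nu_t(o),S^*_t\big),\qquad S^*_t=\nu(\sigma^0\pi^*_t)
\end{equation}
have a unique solution. It is continuous in $(t,o)$ and takes values in a control interval independent of $\nu$. For a Dirac mass $\nu$ it is the strategy in Theorem~2.2 of \citet{BWY}.

\begin{theorem}\label{thm:MFE}
Under $\AK$, for every probability measure $\nu$ on $K$, the strategy $\pi^*(\bm o)$ is an MFE. Every MFE coincides with it $dt\otimes d\Px$-a.e.
\end{theorem}

\begin{proof}
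Write $\Lambda_t=\Lambda_t^\nu(\bm o)$. For an admissible $\pi$, take predictable versions of
\[
g_t:=\Ex\big[r+(b+\Lambda_t)\pi_t-\tfrac12\Sigma\pi_t^2+\Lambda_t\log(1-\pi_t)\,\big|\,\F^0_t\big],\qquad S_t:=\Ex[\sigma^0\pi_t|\F^0_t].
\]
The process $W^0$ is a Brownian motion in the agent's filtration, orthogonal to $W$ and to the compensated jumps. Conditioning the equation for $\log X^\pi$ thus gives $d\log m_t=g_t\,dt+S_t\,dW^0_t$. Define
\[
H_t(\eta,g,S):=\gamma\big[r+(b+\Lambda_t)\eta-\tfrac12\Sigma\eta^2-\theta g\big]+\tfrac{\gamma^2}2\big[\sigma^2\eta^2+(\sigma^0\eta-\theta S)^2\big]+\Lambda_t\big[(1-\eta)^\gamma-1\big].
\]
Then $\partial_\eta H_t=\gamma\Phi(\bm o,\Lambda_t,S,\eta)$. For $\pi=\pi^*(\bm o)$ the pair $(g,S)=(g^*,S^*)$ is deterministic, so $H^*_t:=H_t(\pi^*_t(\bm o),g^*_t,S^*_t)$ is known at time $0$. By It\^o's formula,
\[
V^\eta_t:=\frac1\gamma(X^\eta_t)^\gamma m_t^{-\theta\gamma}\exp\int_t^TH^*_s\,ds
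\]
has the form required in Lemma~\ref{lem:near}, with $p=\gamma$, $z=0$ and $h_t(\eta)=H_t(\eta,g_t,S_t)-H^*_t$.

If $\pi=\pi^*(\bm o)$, concavity gives $h_t(\eta)\le0=h_t(\pi_t)$. Hence $\Ex[V^\eta_T]\le\Ex[V_0^\pi]=\Ex[V^\pi_T]$, and $\pi$ is an MFE.

Now let $\pi$ be any MFE. Apply Lemma~\ref{lem:static}(i) under the conditional law of $(\bm o,\pi_t)$ given $\F^0_t$, whose first marginal is $\nu$. Since $H_t$ and the integrand of $g_t$ are Lipschitz on control intervals,
\[
\Ex|h_t(\pi_t)|^2\le C\,\Ex|\pi_t-\pi^*_t(\bm o)|^2\le C\,\Ex|h_t'(\pi_t)|^2 .
\]
Take $\varepsilon=0$, $w\equiv1$ and $\omega$ large in \eqref{eq:near}. It follows that $h'_t(\pi_t)=0$ a.e., and so $\pi=\pi^*(\bm o)$ a.e.
\end{proof}

\section{Nash Equilibrium in the $n$-Player Game}\label{sec:NE}

In this section and the next, $|\cdot|$ is the largest absolute entry of a vector or matrix. We first remove the drift from \eqref{eq:hawkes}. Let $\cQ:=[0,T]\times[0,\infty)^n$ and
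\[
\delta_j(t):=\Big(\frac{\beta_i\varsigma_je^{\alpha_it}}n\Big)_{i\le n},\qquad \xi_t:=\sum_j\int_0^t\delta_j(s)\,dN^j_s,\qquad \ell_i(t,\xi):=f\big(\lambda^i_\infty+e^{-\alpha_it}(\lambda^i_0-\lambda^i_\infty+\xi_i)\big).
\]
Then $\Lambda^i_t=\ell_i(t,\xi_{t-})$. When a function on $\cQ$ is used as a process, it is evaluated at $(t,\xi_{t-})$.

Put $D_jv(t,\xi):=v(t,\xi+\delta_j(t))-v(t,\xi)$. For scalar $v$ we write $Dv=(D_jv)_j$, and for $\R^n$-valued $u$ we write $Du=(D_ju_i)_{i,j}$. Choose $\bar\delta$, depending only on $K$ and $T$, with $|\delta_j|\le\bar\delta/n$, and set
\[
\osc_t(v):=\sup\big\{|v(t,\xi+\xi')-v(t,\xi)|:\ \xi\in[0,\infty)^n,\ \xi'\in[0,\bar\delta/n]^n\big\},\qquad\osc(v):=\sup_t\osc_t(v).
\]
Thus $|Dv|\le\osc(v)$ and $\osc(\ell)\le C/n$. Let $\cV_c$ be the class of scalar or vector functions on $\cQ$ such that $v$ and $\partial_tv$ are continuous, $v(T,\cdot)=0$ and $|v|+|\partial_tv|+n\osc(v)\le c$.

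The utility of agent $i$ is $\gamma_i^{-1}\prod_j(X^j_T)^{a_{ij}}$, where
\[
a_{ij}:=\gamma_i\mathbf 1_{\{i=j\}}-\frac{\theta_i\gamma_i}n,\qquad p_i:=a_{ii}\in[\gamma_i/2,\gamma_i],\qquad\sum_j|a_{ij}|\le2 .
\]
For $\pi\in(-\infty,1)^n$, $\ell\in[\underline f,\overline f]^n$ and $z\in\R^n$, her Hamiltonian is
\begin{align}\label{eq:H}
H_i(\pi,\ell,z):={}&\sum_ja_{ij}\big[r+(b_j+\ell_j)\pi_j-\tfrac12\Sigma_j\pi_j^2\big]+\frac12\sum_j(a_{ij}\sigma_j\pi_j)^2+\frac12\Big(\sum_ja_{ij}\sigma^0_j\pi_j\Big)^2\notag\\
&+\sum_j\ell_j\big[(1-\pi_j)^{a_{ij}}e^{z_j}-1\big].
\end{align}
Write $\bar S(\pi):=\frac1n\sum_j\sigma^0_j\pi_j$ and $F_i(\pi,\ell,z_i):=\Phi_{1/n}(o^i,\ell_i,z_i,\bar S(\pi),\pi_i)$. Differentiation gives
\begin{equation}\label{eq:FOC}
\partial_{\pi_i}H_i=p_iF_i,\qquad\partial_{\pi_i}F_i=-(1-p_i)\big[\Sigma_i+\ell_ie^{z_i}(1-\pi_i)^{p_i-2}\big]\le-1/C .
\end{equation}
If $I$ is a control interval, $\pi\in I^n$ and $|z|\le c$, then
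\begin{gather}
|H_i|+\sum_j|\partial_{\ell_j}H_i|\le C(1+n|z|),\qquad|\partial_{\pi_j}H_i|\le C|a_{ij}|,\qquad0\le\partial_{z_j}H_i\le C,\label{eq:Hbounds}\\
\big|F_i(\pi,\ell,z_i)-\Phi(o^i,\ell_i,\bar S(\pi),\pi_i)\big|\le C(n^{-1}+|z_i|).\label{eq:FPhi}
\end{gather}

For scalar $v\in\cV_c$ and a profile $\bpi$ with values in $I^n$, put $V_t:=\gamma_i^{-1}e^{v(t,\xi_t)}\prod_j(X^j_t)^{a_{ij}}$. It\^o's formula gives
\begin{equation}\label{eq:Ito}
\begin{aligned}
\frac{dV_t}{V_{t-}}&=\big[\partial_tv+H_i(\bpi_t,\ell,Dv)\big]dt+dL_t,\\
dL_t&=\sum_ja_{ij}\pi^j_t\,dB^j_t+\sum_j\big[(1-\pi^j_t)^{a_{ij}}e^{D_jv}-1\big]dM^j_t .
\end{aligned}
\end{equation}
The $j$th coefficients of $L$ are bounded by $C(|a_{ij}|+n^{-1})$. Hence $V$ is $C$-regular. Moreover $\Ex[V_T]=J_i(\bpi)$, and $V_0$ does not depend on $\bpi$.

We use Lemma~\ref{lem:static} with the uniform law on $\{1,\dots,n\}$. It shows that, for $y\in\R^n$, the system $F_i(\pi,\ell,y_i)=0$, $i\le n$, has a unique solution $\Pi(\ell,y)$. On $\{|y|\le c\}$ the map $\Pi$ is $C$-Lipschitz and its components lie in a fixed control interval. For an $n\times n$ matrix $z$ with diagonal $\diag z\in\R^n$, let
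\[
G_i(\ell,z):=H_i\big(\Pi(\ell,\diag z),\ell,(z_{ij})_j\big).
\]
The Nash system of the game is
\begin{equation}\label{eq:system}
-\partial_tu=G(\ell,Du)\quad\text{on }\cQ,\qquad u(T,\cdot)=0 .
\end{equation}

\begin{lemma}\label{lem:system}
\begin{itemize}
\item[\rm(i)] For $n\ge n_0$, the system \eqref{eq:system} has a solution $u\in\cV_C$.
\item[\rm(ii)] If $f$ has a limit at infinity, the same is true for every $n\ge2$.
\item[\rm(iii)] Let $I$ be a control interval and let $\psi:\cQ\to I^n$ be continuous with $\osc(\psi)\le c/n$. For $n\ge n_0$ and each $i$, the scalar equation $-\partial_tv=H_i(\psi,\ell,Dv)$ has a solution $v\in\cV_C$.
\end{itemize}
\end{lemma}

This leads to our first main result on the finite game.

\begin{theorem}\label{thm:NE}
Assume $\AK$. Suppose that $n\ge n_0$, or that $n\ge2$ and $f$ has a limit at infinity. Let $u$ be given by Lemma~\ref{lem:system}. Then
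\begin{equation}\label{eq:NE}
\hat\bpi_t:=\Pi(\ell,\diag Du)(t,\xi_{t-})
\end{equation}
is a Nash equilibrium, and every Nash equilibrium coincides with it $dt\otimes d\Px$-a.e. Moreover, for every control interval $I$ and every $\varepsilon$-Nash equilibrium $\bpi$ with values in $I^n$,
\begin{equation}\label{eq:stab}
\max_i\Ex\int_0^T|\pi^i_t-\hat\pi^i_t|\,dt\le C\sqrt\varepsilon,
\end{equation}
where $C$ depends only on $(K,f,r,T,I)$.
\end{theorem}

\begin{proof}
The profile $\hat\bpi$ is admissible because $Du$ is bounded. For an admissible profile $\bpi$, apply \eqref{eq:Ito} to $v=u_i$ and $(\eta,\pi^{-i})$. By \eqref{eq:system}, the drift is $h^i_t(\eta_t)$, where
\[
h^i_t(\eta):=H_i\big((\eta,\pi^{-i}_t),\ell,Du_i\big)-H_i(\hat\bpi_t,\ell,Du_i).
\]
If $\bpi=\hat\bpi$, then \eqref{eq:FOC} gives $h^i_t(\eta)\le0=h^i_t(\hat\pi^i_t)$. Hence $J_i(\eta,\hat\pi^{-i})\le V_0=J_i(\hat\bpi)$, and $\hat\bpi$ is a Nash equilibrium.

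Next let $\bpi$ be an $\varepsilon$-Nash equilibrium with values in $I^n$. Enlarge $I$ so that it contains the values of $\hat\bpi$. Put $R^i_t:=|F_i(\bpi_t,\ell,D_iu_i)|$ and $\bar R:=\frac1n\sum_jR^j$. Then $|(h^i_t)'(\pi^i_t)|=p_iR^i_t$. Lemma~\ref{lem:static}(i) and \eqref{eq:Hbounds} give
\begin{equation}\label{eq:hR}
|\pi^i_t-\hat\pi^i_t|+|h^i_t(\pi^i_t)|\le C(R^i_t+\bar R_t).
\end{equation}
Lemma~\ref{lem:near} applies to agent $i$ with $(B,M,p,z)=(B^i,M^i,p_i,D_iu_i)$, and with constants independent of $n$. It yields a process $V^{\circ,i}$. These processes differ between agents. To combine the $n$ estimates we use the weights $w^i$ defined by
\[
\frac1{w^i}:=\frac1{V^{\circ,i}}+\frac1n\sum_j\frac1{V^{\circ,j}} .
\]
By Lemma~\ref{lem:reg} each $w^i$ is $C$-regular. Also $w^i\le V^{\circ,i}$ and $\frac1n\sum_j1/w^j\le2/w^i$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:CS}
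w^i\bar R^2\le\frac2n\sum_jw^j(R^j)^2 .
\end{equation}
The number $\Theta:=\max_i\Ex\int_0^Te^{\omega t}w^i_t(R^i_t)^2dt$ is finite. By \eqref{eq:near}, \eqref{eq:hR} and \eqref{eq:CS},
\[
\Theta\le Ce^{\omega T}\varepsilon+\frac C\omega\,\Theta .
\]
Fix $\omega$ large, independently of $n$. Then $\Theta\le C\varepsilon$, and so $\Ex\int_0^Tw^i_t|\pi^i_t-\hat\pi^i_t|^2dt\le C\varepsilon$. Since $\Ex\int_0^Tdt/w^i_t\le C$, the Cauchy--Schwarz inequality gives \eqref{eq:stab}. Uniqueness is the case $\varepsilon=0$, because every admissible profile takes values in some $I^n$.
\end{proof}

\section{Approximate Nash Equilibria in the $n$-Player Game}\label{sec:ANE}

The equilibrium \eqref{eq:NE} requires the solution of a system in $n$ space variables. We now study three profiles that avoid it. Let $\nu_n:=\frac1n\sum_i\delta_{o^i}$, and let $d_n$ be the $1$-Wasserstein distance between $\nu_n$ and $\nu$. The measure $\nu$ may depend on $n$; the choice $\nu=\nu_n$ gives $d_n=0$.

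The first two profiles are
\begin{align}
\pi^{*,i,n}_t&:=\phi(o^i,\Lambda^i_t,S^*_t),\label{eq:pistar}\\
\tilde\pi^i_t&:=\phi(o^i,\Lambda^i_t,\tilde S_t),\qquad\text{where}\quad\tilde S_t=\frac1n\sum_j\sigma^0_j\,\phi(o^j,\Lambda^j_t,\tilde S_t).\label{eq:pitilde}
\end{align}
When $\nu$ is a Dirac mass, $\bpi^{*,n}$ is the profile of \citet{BWY}. The scalar equation in \eqref{eq:pitilde} has a unique root by Lemma~\ref{lem:static}.

For the third profile, suppose that $f$ is smooth with bounded derivatives of all orders. Let $\mathsf b:=\sum_j\ell_j\delta_j$, and let $\Xi^{t,\xi}_s$, $s\ge t$, solve $\partial_s\Xi_s=\mathsf b(s,\Xi_s)$ with $\Xi_t=\xi$. Starting from $u^{[0]}:=0$, define
\begin{equation}\label{eq:iter}
u^{[k+1]}(t,\xi):=\int_t^T\cN[u^{[k]}](s,\Xi^{t,\xi}_s)\,ds,\qquad\cN[v]:=G(\ell,Dv)-\mathsf b\cdot\nabla_\xi v,
\end{equation}
and put $\bpi^{[k]}_t:=\Pi(\ell,\diag Du^{[k]})(t,\xi_{t-})$.

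We also need the constant that describes the gap of $\bpi^{*,n}$. For $f\in C^1$, let $\Gamma_{t,s}\in C(K)$, $t\ge s$, solve the linearization of \eqref{eq:limit}:
\[
\partial_t\Gamma_{t,s}=\mathcal L_t\Gamma_{t,s},\qquad\Gamma_{s,s}=\beta,\qquad\mathcal L_t\varphi:=-\alpha\varphi+\beta\,\nu\big(\varsigma f'(\lambda^\nu_t)\varphi\big).
\]
Define the following functions on $K$:
\begin{gather}
A_t:=(1-\gamma)\big[\Sigma+\Lambda^\nu_t(1-\pi^*_t)^{\gamma-2}\big],\qquad\chi_t:=\frac{1-(1-\pi^*_t)^{\gamma-1}}{A_t}\,f'(\lambda^\nu_t),\notag\\
\kappa:=\frac{\gamma\,(\theta\gamma\sigma^0)^2}2\int_0^T\frac1{A_t}\int_0^t\big[\nu(\sigma^0\chi_t\Gamma_{t,s})\big]^2\,\nu(\varsigma^2\Lambda^\nu_s)\,ds\,dt .\label{eq:kappa}
\end{gather}
Here $\chi_t(o)$ is the derivative of $\lambda\mapsto\phi(o,f(\lambda),S^*_t)$ at $\lambda^\nu_t(o)$.

\begin{theorem}\label{thm:gap}
Assume $\AK$ and let $n\ge n_0$.
\begin{itemize}
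\item[\rm(i)] For every $i$, we have $\varepsilon_i(\bpi^{*,n})\le C(n^{-1}+d_n^2)$ and $1/C\le J_i(\bpi^{*,n})\le C$.
\item[\rm(ii)] If $f\in C^1$ and $\sqrt n\,d_n\to0$, then
\[
\lim_{n\to\infty}\ \max_{i\le n}\Big|\,n\,\frac{\varepsilon_i(\bpi^{*,n})}{J_i(\bpi^{*,n})}-\kappa(o^i)\Big|=0 .
\]
\item[\rm(iii)] For every $i$, we have $\varepsilon_i(\tilde\bpi)\le Cn^{-2}$.
\item[\rm(iv)] If $f$ is smooth with bounded derivatives of all orders and $k\ge1$, then $\varepsilon_i(\bpi^{[k]})\le Cn^{-2k-2}$ for every $i$. In this part $C$ and $n_0$ also depend on $k$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:BWY}
Assumption $\bm{(A_O)}$ of \citet{BWY} requires that $\nu_n$ tend weakly to $\nu=\delta_o$, $o\in\mathcal O$, at rate $1/n$. Testing with $1\wedge|\cdot-o|$ gives $\sum_i|o^i-o|<\infty$. The types then lie in a compact set and $d_n=O(n^{-1})$, so part (i) replaces their bound $O(n^{-1/4})$ by $O(n^{-1})$. In this case $\pi^*_t(o)\in(0,1)$, since $\pi\mapsto\Phi(o,\ell,\sigma^0\pi,\pi)$ decreases and equals $b>0$ at $0$. Also
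\[
\Gamma_{t,s}(o)=\beta\exp\int_s^t\big(\beta\varsigma f'(\lambda^\nu_{s'}(o))-\alpha\big)\,ds'>0 .
\]
Hence, for $f\in C^1$, we have $\kappa(o^i)>0$ if and only if $\theta_i>0$ and $f'(\lambda^\nu_t(o))\ne0$ for some $t$. Under these two conditions the order $n^{-1}$ is exact.
\end{remark}

The proof rests on two lemmas. The first shows that the gap of a feedback profile is quadratic in the defect of its first-order condition. Call a probability measure $\Qx\sim\Px$ \emph{$c$-close} if the $N^j$ have $\Qx$-intensities $\tilde\Lambda^j$ with $\sum_j|\tilde\Lambda^j-\Lambda^j|\le c$.

\begin{lemma}\label{lem:gap}
Let $\psi$, $i$ and $v$ be as in Lemma~\ref{lem:system}(iii), let $\bpi_t=\psi(t,\xi_{t-})$, and let $n\ge n_0$.
\begin{itemize}
\item[\rm(i)] We have $1/C\le J_i(\bpi)\le C$ and $\varepsilon_i(\bpi)\le C\sup_\cQ F_i(\psi,\ell,D_iv)^2$.
\item[\rm(ii)] Put $R_t:=F_i(\bpi_t,\ell,0)$ and $A^i_t:=-\partial_{\pi_i}F_i(\bpi_t,\ell,0)$. There is a $C$-close measure $\Qx$ with
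\[
\bigg|\frac{\varepsilon_i(\bpi)}{J_i(\bpi)}-\frac{p_i}2\,\Ex^\Qx\int_0^T\frac{R_t^2}{A^i_t}\,dt\bigg|\le C\,\Ex^\Qx\int_0^T\Big(|R_t|^3+\frac{|R_t|}n\Big)dt+\frac C{n^2}.
\]
\end{itemize}
\end{lemma}

The second lemma concerns the intensities. For $o\in K$ put
\[
\lambda^{(n)}_t(o):=\lambda_\infty+e^{-\alpha t}(\lambda_0-\lambda_\infty)+\beta\int_0^te^{-\alpha(t-s)}d\bar N_s,\qquad\zeta_t:=\lambda^{(n)}_t-\lambda^\nu_t .
\]
Then $\lambda^i_t=\lambda^{(n)}_t(o^i)$, and $\lambda^{(n)}_t$ is Lipschitz on $K$ with constant $C(1+\bar N_T)$. Write $\|\cdot\|$ for the norm of $C(K)$.

\begin{lemma}\label{lem:fluct}
Let $\Qx$ be $c$-close.
\begin{itemize}
\item[\rm(i)] We have $\Ex^\Qx[\bar N_T^4]\le C$ and $\Ex^\Qx[\sup_t\|\zeta_t\|^4]\le C(n^{-1/2}+d_n)^4$.
\item[\rm(ii)] Let $f\in C^1$ and $\sqrt n\,d_n\to0$. Then $n\,\Ex^\Qx[\|\zeta_t\|^2\varpi(\|\zeta_t\|)^2]\to0$ for every bounded nondecreasing $\varpi\ge0$ with $\varpi(0+)=0$. For signed measures $\mu$ on $K$ of total variation at most $c$,
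\[
\sqrt n\,\Ex^\Qx[\mu(\zeta_t)]\to0,\qquad n\,\Ex^\Qx[\mu(\zeta_t)^2]-\int_0^t\mu(\Gamma_{t,s})^2\,\nu(\varsigma^2\Lambda^\nu_s)\,ds\to0 .
\]
All three limits are uniform in $t$, $\Qx$ and $\mu$.
\end{itemize}
\end{lemma}

For identical agents, part (ii) shows that $\Ex|\Lambda^i_t-\Lambda^\nu_t(o)|^2$ has exact order $n^{-1}$ whenever $t>0$ and $f'(\lambda^\nu_t(o))\neq0$. The order $n^{-2}$ stated for this quantity in Lemma~4.5(ii) of \citet{BWY} should therefore read $n^{-1}$. We use no estimate from that paper.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The feedback functions of $\bpi^{*,n}$ and $\tilde\bpi$ are continuous, take values in a fixed control interval and are $C$-Lipschitz in $\ell$. For $\tilde\bpi$ this follows from Lemma~\ref{lem:static}. Since $\osc(\ell)\le C/n$, Lemma~\ref{lem:gap} applies to both.

(i) Take $R$ and $\Qx$ from Lemma~\ref{lem:gap}(ii) for $\bpi^{*,n}$. By \eqref{eq:FPhi} and \eqref{eq:pistar},
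\begin{equation}\label{eq:R}
R_t=-\theta_i\gamma_i\sigma^0_i\big(\bar S(\bpi^{*,n}_t)-S^*_t\big)+O(n^{-1}).
\end{equation}
For fixed $t$ we have a.s. $\bar S(\bpi^{*,n}_t)=\nu_n\big(\sigma^0\phi(\cdot,f(\lambda^{(n)}_t),S^*_t)\big)$. Replacing $\nu_n$ by $\nu$ gives
\begin{equation}\label{eq:S}
\bar S(\bpi^{*,n}_t)-S^*_t=\nu\Big(\sigma^0\big[\phi(\cdot,f(\lambda^{(n)}_t),S^*_t)-\phi(\cdot,f(\lambda^\nu_t),S^*_t)\big]\Big)+O\big(d_n(1+\bar N_T)\big).
\end{equation}
The first term is at most $C\|\zeta_t\|$ in absolute value. By Lemma~\ref{lem:fluct}(i), $\Ex^\Qx[R_t^4]\le C(n^{-1/2}+d_n)^4$. As $|R|\le C$, the claim follows from Lemma~\ref{lem:gap}.

(ii) Now $\Ex^\Qx[R_t^4]\le Cn^{-2}$, and $|A^i_t-A_t(o^i)|+|p_i-\gamma_i|\le C(\|\zeta_t\|+n^{-1})$. Lemma~\ref{lem:gap}(ii) and H\"older's inequality give
\[
\frac{\varepsilon_i(\bpi^{*,n})}{J_i(\bpi^{*,n})}=\frac{\gamma_i}2\int_0^T\frac{\Ex^\Qx[R_t^2]}{A_t(o^i)}\,dt+O(n^{-3/2}).
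\]
The function $f'$ is bounded and continuous, and $\lambda^\nu$ stays in a fixed compact set. So the first term on the right of \eqref{eq:S} differs from $\nu(\sigma^0\chi_t\zeta_t)$ by at most $\|\zeta_t\|\varpi(\|\zeta_t\|)$, for a fixed $\varpi$ as in Lemma~\ref{lem:fluct}(ii). Apply that lemma with $d\mu=\sigma^0\chi_t\,d\nu$ and use \eqref{eq:R}. Uniformly in $t$ and $i$,
\[
n\,\Ex^\Qx[R_t^2]-(\theta_i\gamma_i\sigma^0_i)^2\int_0^t\big[\nu(\sigma^0\chi_t\Gamma_{t,s})\big]^2\nu(\varsigma^2\Lambda^\nu_s)\,ds\longrightarrow0 .
\]
Comparison with \eqref{eq:kappa} proves (ii).

(iii) By \eqref{eq:pitilde}, $\Phi(o^i,\ell_i,\bar S(\psi),\psi_i)=0$ for the feedback function $\psi$ of $\tilde\bpi$. Since $|Dv|\le C/n$, \eqref{eq:FPhi} gives $|F_i(\psi,\ell,D_iv)|\le C/n$. Now use Lemma~\ref{lem:gap}(i).

(iv) Let $\|v\|_m$ be the supremum over $\cQ$ of the norms of the $\xi$-derivatives of $v$ of orders $0,\dots,m$. Derivatives are regarded as multilinear maps for the norm $|\cdot|$. Constants may now depend on $m$ and $k$. We have $\|\ell\|_m+\|\mathsf b\|_m\le C$, so by Gronwall's inequality the $\xi$-derivatives of $\Xi$ of each positive order are bounded by $C$.

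On the sets used in \eqref{eq:Hbounds}, the derivatives of each order of $F=(F_i)_i$ and of $H_i(\cdot,\cdot,0)$ are bounded independently of $n$. Indeed, these maps are built from smooth functions of single coordinates and from sums with weights $1/n$ or $a_{ij}$. By Lemma~\ref{lem:static}(i), $(\partial_\pi F)^{-1}$ has norm at most $C$. Implicit differentiation then bounds the derivatives of each order of $\Pi$ independently of $n$. In particular $\|\cN[0]\|_m\le C$. We claim that
\begin{equation}\label{eq:contr}
\|\cN[v]-\cN[v']\|_m\le\frac Cn\|v-v'\|_{m+2}\qquad\text{if }\ \|v\|_{m+2},\|v'\|_{m+2}\le c .
\end{equation}
Taylor's formula gives $\|D_jv\|_m\le Cn^{-1}\|v\|_{m+1}$ and $\|D_jv-\delta_j\cdot\nabla_\xi v\|_m\le Cn^{-2}\|v\|_{m+2}$. With $z=Dv$ and $\pi=\Pi(\ell,\diag z)$,
\[
\cN_i[v]=H_i(\pi,\ell,0)+\sum_j\ell_j\Big\{\big[(1-\pi_j)^{a_{ij}}-1\big](e^{z_{ij}}-1)+(e^{z_{ij}}-1-z_{ij})+(z_{ij}-\delta_j\cdot\nabla_\xi v_i)\Big\}.
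\]
Replace $v$ by $v'$ and put $\epsilon=\|v-v'\|_{m+2}$. In the norm $\|\cdot\|_m$, the functions $z$, $\pi$ and $H_i(\pi,\ell,0)$ change by at most $C\epsilon/n$. The three terms in braces change by at most $C\epsilon|a_{ij}|/n$, $C\epsilon/n^2$ and $C\epsilon/n^2$, respectively. Summing over $j$ proves \eqref{eq:contr}.

Induction on $k$, for all $m$ at once, now gives $\|u^{[k]}\|_m\le C$ and $\|u^{[k]}-u^{[k-1]}\|_m\le Cn^{1-k}$. Hence $\rho:=\cN[u^{[k]}]-\cN[u^{[k-1]}]$ satisfies $\|\rho\|_1\le Cn^{-k}$, and $\osc(\rho)\le Cn^{-k-1}$. By \eqref{eq:iter},
\[
-\partial_tu^{[k]}=\mathsf b\cdot\nabla_\xi u^{[k]}+\cN[u^{[k-1]}]=G(\ell,Du^{[k]})-\rho .
\]
The feedback function $\psi=\Pi(\ell,\diag Du^{[k]})$ meets the hypotheses of Lemma~\ref{lem:system}(iii). Let $v$ be the resulting solution for agent $i$. Then $y:=v-u^{[k]}_i$ solves
\[
-\partial_ty=\sum_jq_jD_jy+\rho_i,\qquad q_j:=\ell_j(1-\psi_j)^{a_{ij}}\int_0^1e^{xD_jv+(1-x)D_ju_i^{[k]}}dx>0 .
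\]
The integral is $1+O(n^{-1})$, so $\osc(q_j)\le C/n$. For $\xi'\in[0,\bar\delta/n]^n$, the increment $w:=y(\cdot,\cdot+\xi')-y$ therefore satisfies
\[
\Big|\partial_tw+\sum_jq_j(t,\xi+\xi')D_jw\Big|\le C\osc_t(y)+Cn^{-k-1}.
\]
The maximum principle \eqref{eq:MP} and Gronwall's inequality give $\osc(y)\le Cn^{-k-1}$. Since $F_i(\psi,\ell,D_iu^{[k]}_i)=0$, we get $|F_i(\psi,\ell,D_iv)|\le Cn^{-k-1}$. Lemma~\ref{lem:gap}(i) completes the proof.
\end{proof}

We close the section with the passage from the finite game to the MFG.

\begin{corollary}\label{cor:conv}
Under the hypotheses of Theorem~\ref{thm:NE}, we have $|\hat\bpi_t-\tilde\bpi_t|\le C/n$. For a control interval $I$, every $\varepsilon$-Nash equilibrium $\bpi$ with values in $I^n$ satisfies
\begin{equation}\label{eq:conv}
\max_i\Ex\int_0^T|\pi^i_t-\pi^*_t(o^i)|\,dt\le C\big(\sqrt\varepsilon+n^{-1/2}+d_n\big),
\end{equation}
with $C$ independent of $\varepsilon$ and $n$.

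Suppose in addition that all agents have one fixed type $o$, that $\nu=\delta_o$, that $f\in C^1$, and that $f'(\lambda^\nu_t(o))\neq0$ for some $t$. Then there are $c,c_I>0$ such that, for all large $n$, every deterministic function $a$ satisfies $\Ex\int_0^T|\hat\pi^i_t-a_t|\,dt\ge cn^{-1/2}$, and every deterministic profile with values in $I^n$ satisfies $\max_i\varepsilon_i\ge c_I/n$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:static}(i) with $\tau=z=0$ and \eqref{eq:FPhi} give $|\hat\bpi-\tilde\bpi|\le C/n$. The same lemma gives $|\tilde\bpi-\bpi^{*,n}|\le C|\bar S(\bpi^{*,n})-S^*|$. Also $|\pi^{*,i,n}_t-\pi^*_t(o^i)|\le C\|\zeta_{t-}\|$. Thus \eqref{eq:conv} follows from \eqref{eq:stab}, \eqref{eq:S} and Lemma~\ref{lem:fluct}(i) with $\Qx=\Px$.

For identical agents $\tilde\pi^i_t=\phi_0(\Lambda^i_t)$, where $\phi_0(\ell)\in(0,1)$ is the root of $\Phi(o,\ell,\sigma^0\pi,\pi)=0$. Implicit differentiation gives $\phi_0'<0$. By Lemma~\ref{lem:fluct}, $Y_t:=\sqrt n(\tilde\pi^i_t-\Ex\tilde\pi^i_t)$ is bounded in $L^4$, and $\Ex[Y_t^2]$ has a positive limit for every $t>0$ with $f'(\lambda_t^\nu(o))\ne0$. These $t$ form a set of positive measure. For any real $x$,
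\[
\Ex|Y_t-x|\ge\tfrac12\Ex|Y_t|\ge\tfrac12\,\Ex[Y_t^2]^{3/2}\,\Ex[Y_t^4]^{-1/2}.
\]
Fatou's lemma and $|\hat\bpi-\tilde\bpi|\le C/n$ give the first lower bound. The second then follows from \eqref{eq:stab}.
\end{proof}

\section{Conclusions}\label{sec:con}

Under $\AK$, the relative investment game with Hawkes contagion has a unique Nash equilibrium for large $n$, and for all $n\ge2$ if $f$ converges at infinity. In the setting of Remark~\ref{rem:BWY}, the strategies built on the deterministic mean field exposure lose an amount of order $1/n$, because the actual exposure fluctuates with the intensities. Updating the exposure reduces the loss to $O(n^{-2})$, and for smooth $f$ with bounded derivatives any polynomial order can be reached.

Some questions remain. We do not know whether an equilibrium exists for small $n$ when $f$ has no limit at infinity. We have not treated $\gamma_i<0$, where the interaction changes sign, or rate functions that vanish. Our uniqueness theorem concerns the open-loop game of Section~\ref{sec:intro}, and does not cover strategies that react to the wealth of a deviating agent.

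\appendix

\section{Proofs of Some Auxiliary Results}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
(i) Put $\Delta F=F[\pi]-F[\pi']$ and $\Delta S=\mu(\sigma^0(\pi-\pi'))$. There is a measurable $a\ge1/C$ with $\Delta F=-a(\pi-\pi')-\theta\gamma\sigma^0\Delta S$. Multiply by $\sigma^0/a$ and integrate:
\[
\Delta S\,\big[1+\mu\big(\theta\gamma(\sigma^0)^2/a\big)\big]=-\mu(\sigma^0\Delta F/a).
\]
Thus $|\Delta S|\le C\mu(|\Delta F|)$, which gives (i).

(ii) For fixed $S$, the root $\pi_S$ of $\Phi_\tau$ is bounded on $E$, since $|\pi_S|\le C|\Phi_\tau(o,\ell,z,S,0)|$. It is nonincreasing and Lipschitz in $S$. Hence $S\mapsto S-\mu(\sigma^0\pi_S)$ has exactly one zero. If $z\le c$, then $|F[0]|\le C$, and (i) with $\pi'=0$ gives $|\pi|\le C$. The equation $F[\pi]=0$ and $\ell\ge\underline f$ then bound $e^z(1-\pi)^{p-1}$. The last claim follows because $1-p\ge1-\gamma\ge1/C$.
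\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
For a convex combination of regular processes, $a$ and $dL$ are convex combinations of the individual ones with predictable weights. The bounds persist, the last one by the Kunita--Watanabe inequality.

By It\^o's formula, the stochastic logarithm of $w^q$ is
\[
q\int a\,dt+qL+\tfrac12q(q-1)\langle L^c\rangle+\sum\big[(1+\Delta L)^q-1-q\Delta L\big].
\]
The variation of the sum is dominated by $C\,d[L]$, so its compensator has a bounded density. The martingale part has jumps $(1+\Delta L)^q-1$ and quadratic variation dominated by $C\,d[L]$. So $w^q$ is $C$-regular. In particular $e^{-Ct}w_t^{2q}$ is a supermartingale and $\sup_t\Ex[w_t^{2q}]\le C$. The martingale part of $w^q$ is thus square integrable, and Doob's inequality gives the remaining bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
Denote the filtration by $(\mathcal G_t)$ and put $P_t:=\Ex[V^\pi_T|\mathcal G_t]/V^\pi_t$. Since $|h|\le c$, we have $e^{-cT}\le P\le e^{cT}$. So $P$ is a special semimartingale, and its local martingale part $Y$ has jumps bounded by $C$ \citep[Lemma~I.4.24]{JS}. The bracket of a local martingale with a predictable process of finite variation is a local martingale \citep[Proposition~I.4.49]{JS}. As $V^\pi P$ is a martingale, integration by parts therefore yields
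\begin{equation}\label{eq:P}
dP=dY-P\,h(\pi)\,dt-d\langle Y,L^\pi\rangle,\qquad P_T=1 .
\end{equation}
By the Kunita--Watanabe inequality, $\langle Y,L^\pi\rangle$ is continuous, and there are predictable $y^B,y^M$ with
\[
d\langle Y,B\rangle=y^Bdt,\qquad d\langle Y,M\rangle=y^Mdt,\qquad\big((y^B)^2+(y^M)^2\big)dt\le2c\,d\langle Y\rangle .
\]
Moreover $|y^M|\le C$, because $\Delta Y$ and the intensity are bounded.

\emph{Step 1: a test deviation.} By \eqref{eq:P}, $V^\eta P-\int V^\eta_t\Psi_t(\eta_t)\,dt$ is a local martingale, where
\[
\Psi(\eta):=P_-\,[h(\eta)-h(\pi)]+p(\eta-\pi)y^B+e^z\big[(1-\eta)^p-(1-\pi)^p\big]y^M .
\]
We have $\Psi(\pi)=0$, $|\Psi''|\le C$ on $I'$, and
\[
\Psi'(\pi)=P_-h'(\pi)+py^B-pe^z(1-\pi)^{p-1}y^M .
\]
Let $\rho$ be the truncation of $\Psi'(\pi)$ to $[-1,1]$. For a small constant $\epsilon>0$, the strategy $\eta:=\pi+\epsilon\rho$ has values in $I'$ and satisfies $\Psi(\eta)\ge\epsilon\rho^2/2$. Put $V^\circ:=V^\eta$. Localization, justified by $\Ex[\sup_tV^\circ_t]<\infty$, gives
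\begin{equation}\label{eq:step1}
\frac\epsilon2\,\Ex\int_0^TV^\circ_t\rho_t^2\,dt\le\Ex[V^\eta_T]-\Ex[V^\pi_T]\le\varepsilon .
\end{equation}
In particular $\rho=0$ a.e. if $\varepsilon=0$. We also have
\begin{equation}\label{eq:step1b}
|h'(\pi)|^2dt\le C\rho^2dt+C\,d\langle Y\rangle .
\end{equation}
This follows from the formula for $\Psi'(\pi)$ where $|\Psi'(\pi)|\le1$, and from $|h'|\le c$ elsewhere.

\emph{Step 2: an energy estimate.} Write $dw=w_-(a\,dt+dL)$ and $U:=P-1$. Up to a local martingale, $d(e^{\omega t}wU^2)$ equals
\[
e^{\omega t}w_-\Big\{(\omega+a)U^2dt-2UP\,h(\pi)\,dt+2U\,d\langle Y,L-L^\pi\rangle+(1+\Delta L)\,d[Y]\Big\}.
\]
Here $1+\Delta L\ge1/c'$, and $[Y]-\langle Y\rangle$ is a local martingale. Furthermore,
\[
2|U|\,|d\langle Y,L-L^\pi\rangle|\le\frac{d\langle Y\rangle}{2c'}+CU^2dt,\qquad2|UP\,h(\pi)|\le\frac\omega2U^2+\frac C\omega\,h(\pi)^2 .
\]
For $\omega\ge C$ the terms in $U^2$ have a nonnegative sum. We localize and use $U_T=0$, $|U|\le C$ and $\Ex[\sup_tw_t]<\infty$. This gives
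\[
\Ex\int_0^Te^{\omega t}w_{t-}\,d\langle Y\rangle_t\le\frac C\omega\,\Ex\int_0^Te^{\omega t}w_t\,h_t(\pi_t)^2dt .
\]
Together with \eqref{eq:step1} and \eqref{eq:step1b}, this proves \eqref{eq:near}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:system}]
We begin with a maximum principle. Let $w$ be bounded on $\cQ$ and $C^1$ in $t$, with $w(T,\cdot)=0$. Let the $q_j\ge0$ be bounded and let $\bar\rho$ be bounded and measurable. Then
\begin{equation}\label{eq:MP}
\Big|\partial_tw+\sum_jq_jD_jw\Big|\le\bar\rho(t)\ \text{ on }\cQ\qquad\Longrightarrow\qquad|w(t,\xi)|\le\int_t^T\bar\rho(s)\,ds .
\end{equation}
Indeed, take a constant $\bar q\ge\sum_jq_j$ and put $\tilde w=e^{\bar q(T-t)}w$. Up to an error of at most $e^{\bar q(T-t)}\bar\rho(t)$, the derivative $-\partial_t\tilde w$ equals $\sum_jq_j\tilde w(t,\xi+\delta_j)+(\bar q-\sum_jq_j)\tilde w$. This is bounded by $\bar q\sup_\xi|\tilde w(t,\xi)|$, and Gronwall's inequality gives \eqref{eq:MP}.

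(i) Let $\mathsf T$ truncate each entry of a matrix to $[-1,1]$. The map $(\ell,z)\mapsto G(\ell,\mathsf Tz)$ is bounded and Lipschitz, with constants that may depend on $n$. By Picard iteration, there is a unique bounded continuous $u$ with
\begin{equation}\label{eq:trunc}
u(t,\xi)=\int_t^TG(\ell,\mathsf TDu)(s,\xi)\,ds .
\end{equation}
Fix $\xi'\in[0,\bar\delta/n]^n$ and put $w:=u(\cdot,\cdot+\xi')-u$. We compare the $i$th equations at $\xi+\xi'$ and $\xi$, changing one argument of $H_i$ at a time and using \eqref{eq:Hbounds}.
\begin{itemize}
\item The change in $\ell$ contributes at most $C(1+n\osc_t(u))/n$.
\item The change in $\pi$ contributes at most $C(n^{-1}+\osc_t(u))$, because $\Pi$ is $C$-Lipschitz and $\sum_j|a_{ij}|\le2$.
\item The change in $z$ equals $\sum_jq_{ij}D_jw_i$ with $0\le q_{ij}\le C$, because $H_i$ and $\mathsf T$ are nondecreasing in each entry.
\end{itemize}
By \eqref{eq:MP}, $\osc_t(u)\le C\int_t^T(n^{-1}+\osc_s(u))\,ds$. Hence $\osc(u)\le C/n$. For $n\ge n_0$ the truncation is inactive, so $u$ solves \eqref{eq:system}. The first bound in \eqref{eq:Hbounds} gives $|u|+|\partial_tu|\le C$.

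(iii) The same argument applies to $-\partial_tv=H_i(\psi,\ell,\mathsf TDv)$. The change in $\pi$ now contributes at most $C\osc(\psi)\le C/n$.

(ii) Only finitely many $n$ remain, so constants may depend on $n$. They still do not depend on the types. Let $\cQ_R:=[0,T]\times[R,\infty)^n$. This set is preserved by each shift $\xi\mapsto\xi+\delta_j(t)$, so \eqref{eq:system} makes sense on it. We solve the system for large $R$ and then decrease $R$.

\emph{Step 1: large $R$.} Let $u$ solve \eqref{eq:trunc}, and put $u^\infty(t):=(T-t)\,G(f(\infty)\mathbf 1,0)$. As $Du^\infty=0$, Gronwall's inequality gives
\[
\sup_{\cQ_R}|u-u^\infty|\le C\sup_{\cQ_R}|\ell-f(\infty)\mathbf 1| .
\]
For large $R$ this is at most $\frac12$. Then $|Du|\le1$ on $\cQ_R$, and $u$ solves \eqref{eq:system} there.

\emph{Step 2: decreasing $R$.} Let $u$ be a bounded continuous solution on some $\cQ_R$. Every entry of every $\delta_j$ is at least $\underline\delta:=\min_K\beta\cdot\min_K\varsigma/n>0$. Put $R':=(R-\underline\delta)^+$. For $\xi\in[R',\infty)^n$ the values $u(t,\xi+\delta_j(t))$ are already known. At such a point \eqref{eq:system} is the ordinary differential equation
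\begin{equation}\label{eq:ODE}
-\dot y=G(\ell(t,\xi),z),\qquad z_{ij}=u_i(t,\xi+\delta_j(t))-y_i,\qquad y(T)=0 .
\end{equation}
Its right side is jointly continuous and locally Lipschitz in $y$. We bound its maximal solution uniformly in $\xi$. Constants may now depend on $\sup_{\cQ_R}|u|$. Write $\pi=\Pi(\ell,\diag z)$.

Since $\pi_i$ maximizes $H_i$ in its $i$th variable, $G_i\ge H_i((0,\pi_{-i}),\ell,(z_{ij})_j)$. In \eqref{eq:H} we have $a_{ij}\le0$ for $j\ne i$, each bracket in the first sum is at most $C$, and the last sum is at least $-n\overline f$. Hence $G_i\ge-C$, and $y_i\ge-C$.

It follows that $z_{ij}\le C$ for all $i,j$. By Lemma~\ref{lem:static}(ii), $|\pi|\le C$ and $(1-\pi_j)^{p_j-1}\le Ce^{-z_{jj}}\le Ce^{y_j}$. With $c_i:=\theta_i\gamma_i/n$ we obtain
\[
G_i\le C+\overline f\sum_{j\ne i}(1-\pi_j)^{-c_i}e^{z_{ij}}\le C+C\sum_{j\ne i}\exp\Big(\frac{c_i\,y_j}{1-p_j}-y_i\Big).
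\]
Let $\bar y:=\max_jy_j/(1-p_j)$. If $\bar y\ge0$ and $i$ attains this maximum, each exponent is at most
\[
\big(c_i-(1-p_i)\big)\,\bar y=-(1-\gamma_i)\,\bar y\le0 .
\]
So the locally Lipschitz function $\bar y$ satisfies $-\dot{\bar y}\le C$ a.e. on $\{\bar y\ge0\}$. Therefore $\bar y\le C$.

Thus \eqref{eq:ODE} has a solution on $[0,T]$, bounded uniformly in $\xi$ and continuous in $(t,\xi)$. By uniqueness for \eqref{eq:ODE} it agrees with $u$ on $\cQ_R$, so it solves \eqref{eq:system} on $\cQ_{R'}$. Finitely many repetitions reach $\cQ_0=\cQ$. The resulting $u$ is bounded, hence so is $\partial_tu$, and $u\in\cV_C$ because $n<n_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
(i) For $v$ and $\bpi$, the drift in \eqref{eq:Ito} vanishes. So $J_i(\bpi)=V_0\in[1/C,C]$. For $v$ and any admissible deviation $(\eta,\pi^{-i})$, the uniform concavity in \eqref{eq:FOC} bounds the drift by
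\[
H_i\big((\eta,\psi_{-i}),\ell,Dv\big)-H_i(\psi,\ell,Dv)\le C\,F_i(\psi,\ell,D_iv)^2,
\]
with $C$ independent of $\eta$. Hence $J_i(\eta,\pi^{-i})\le V_0\exp(CT\sup_\cQ F_i^2)$. As $|F_i|\le C$, this proves (i).

(ii) Let $\psi'$ agree with $\psi$ except in the $i$th coordinate, which is chosen so that $F_i(\psi',\ell,0)=0$. Let $\bpi'$ be the corresponding profile and put $\Delta:=\psi_i'-\psi_i$. By \eqref{eq:FOC}, $|\Delta|\le C|F_i(\psi,\ell,0)|\le C$. The defining equation then bounds $(1-\psi'_i)^{p_i-1}$. So $\psi'$ takes values in a fixed control interval, and \eqref{eq:FOC} gives $\osc(\psi')\le C/n$.

Part (i) and $F_i(\psi',\ell,0)=0$ yield $\varepsilon_i(\bpi')\le Cn^{-2}$. The profiles $\bpi$ and $\bpi'$ differ only for agent $i$, so
\[
\varepsilon_i(\bpi)=J_i(\bpi')-J_i(\bpi)+O(n^{-2}).
\]
Now apply \eqref{eq:Ito} to $v$ and $\bpi'$, and let $d\Qx:=\mathcal E(L)_T\,d\Px$. This is a probability measure by Lemma~\ref{lem:reg}. By Girsanov's theorem, $\tilde\Lambda^j=\Lambda^j(1-\psi'_j)^{a_{ij}}e^{D_jv}$, so $\Qx$ is $C$-close. We obtain
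\[
\frac{J_i(\bpi')}{J_i(\bpi)}=\Ex^\Qx\Big[\exp\int_0^Tg_t\,dt\Big],\qquad g:=H_i(\psi',\ell,Dv)-H_i(\psi,\ell,Dv).
\]
Taylor's formula gives $0=R-A^i\Delta+O(\Delta^2)$. By \eqref{eq:FOC} and $|D_iv|\le C/n$,
\[
g=p_i\Big(R\Delta-\frac{A^i\Delta^2}2\Big)+O\Big(|\Delta|^3+\frac{|\Delta|}n\Big)=\frac{p_iR^2}{2A^i}+O\Big(|R|^3+\frac{|R|}n\Big).
\]
As $R$ is bounded, $\exp\int_0^Tg\,dt=1+\int_0^Tg\,dt+O(\int_0^Tg^2dt)$ and $g^2\le C(|R|^3+|R|/n)$. This proves (ii).
\end{proof}

\section{Fluctuations of the Intensities}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:fluct}]
All expectations are taken under $\Qx$.

(i) The process $\bar M:=\bar N-\frac1n\sum_j\varsigma_j\int_0^\cdot\tilde\Lambda^j_s\,ds$ is a martingale, and
\[
d\langle\bar M\rangle_t=\frac{q^n_t}n\,dt,\qquad q^n_t:=\frac1n\sum_j\varsigma_j^2\tilde\Lambda^j_t\le C .
\]
We have $\bar N_T\le C+|\bar M_T|$, so $\Ex[\bar N_T^2]\le C$. Since $[\bar M]_T\le C\bar N_T/n$, the Burkholder--Davis--Gundy inequality gives $\Ex[\sup_t\bar M_t^4]\le Cn^{-2}$. In turn $\Ex[\bar N_T^4]\le C$.

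In the compensator of $\bar N$, replace $\tilde\Lambda^j$ by $\Lambda^j$ and then $\nu_n$ by $\nu$. Subtracting \eqref{eq:limit}, we find
\begin{equation}\label{eq:zeta}
d\zeta_t=\Big\{-\alpha\zeta_t+\beta\,\nu\big(\varsigma[f(\lambda^{(n)}_t)-f(\lambda^\nu_t)]\big)+\beta\rho_t\Big\}dt+\beta\,d\bar M_t,\qquad\zeta_0=0,
\end{equation}
where $|\rho_t|\le C/n+Cd_n(1+\bar N_T)$. Gronwall's inequality gives $\sup_t\|\zeta_t\|\le C\sup_t(|\bar M_t|+|\rho_t|)$, and (i) follows.

(ii) By (i), $n^2\Ex\|\zeta_t\|^4\le C$ and $\Ex[\varpi(\|\zeta_t\|)^4]\to0$, uniformly in $t$ and $\Qx$. The first limit follows from the Cauchy--Schwarz inequality.

Since $f'$ is bounded and continuous and $\lambda^\nu\le C$, the drift in \eqref{eq:zeta} differs from $\mathcal L_t\zeta_t$ by at most $C|\rho_t|+\|\zeta_t\|\varpi(\|\zeta_t\|)$ for a suitable fixed $\varpi$. The operators $\mathcal L_t$ have norm at most $C$. As $\bar M$ has finite variation, we may apply variation of constants path by path. This yields
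\[
\sup_t\ n\,\Ex\Big\|\zeta_t-\int_0^t\Gamma_{t,s}\,d\bar M_s\Big\|^2\longrightarrow0 .
\]
The variable $\sqrt n\int_0^t\mu(\Gamma_{t,s})\,d\bar M_s$ has mean zero and variance $\int_0^t\mu(\Gamma_{t,s})^2\,\Ex[q^n_s]\,ds$. Finally, the replacements that led to \eqref{eq:zeta} give
\[
|q^n_s-\nu(\varsigma^2\Lambda^\nu_s)|\le C\big(n^{-1}+d_n(1+\bar N_T)+\|\zeta_{s-}\|\big),
\]
and the right side tends to zero in $L^1$, uniformly in $s$ and $\Qx$. This proves the other two limits.
\end{proof}

\end{document}
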